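# When do the maxima of a redescending M-estimator belong to true regression clusters? A characterization of the regressor distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regression clusters can be estimated by the maxima of the objective function of a redescending M-estimator. We ask which regressor distributions guarantee that the maxima of the asymptotic objective function have the slope of a true cluster, whatever the number, the weights and the positions of the clusters. We answer this for classical regression with intercept, nondegenerate regressors and a smooth error density. The guarantee holds for all local maxima if and only if there is one regressor and it has the same Cauchy distribution in every cluster. It holds for the largest maximum if and only if there is one regressor with a common density $g$ such that $1/g(x)=\psi(1,x)$, where $\psi$ is the exponent of a bivariate symmetric stable law of index $\alpha\in(1,2]$. In all other cases the respective maximum can lie arbitrarily far from every true slope, even for equal weights and arbitrarily well separated parameters. For the densities $g$ above, the estimator with normal score function and any fixed scale approaches the set of true slopes at the rate $N^{-1/(\alpha-1)}$, without any separation.

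**Keywords:** Redescending M-estimator, regression cluster, Hough transform, maximum principle, Cauchy distribution, stable law.

**AMS Subject classification:** 62H30, 62G35, 62E10, 62J05, 31C05

## 1 Introduction

Consider data scattered around several unknown regression hyperplanes. Morgenthaler (1990) proposed to estimate these hyperplanes by the local maxima of the objective function of a redescending M-estimator. Müller and Garlipp (2003) showed that, for a shrinking scale parameter and under regularity conditions, these maxima converge to the local maxima of an asymptotic objective function $h$. In an example with two parallel lines they found a third maximum of $h$ which belongs to no cluster. It was low, and they recommended selecting the maxima by their height.

This leaves open when the maxima of $h$, or at least the largest one, can be trusted. The number and the positions of the clusters are unknown, but the regressors are observed and sometimes even chosen by the experimenter. Hence we ask: *which regressor distributions exclude false maxima for every configuration of the clusters?*

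We give the complete answer for classical regression with intercept, nondegenerate regressors and a smooth error density. For all local maxima it is the Cauchy family. For the largest maximum it is a wider family of univariate distributions built from stable laws, which contains Student's $t_\nu$ exactly for $\nu\le1$. For all other regressors, including all those with finite mean and all multivariate ones, selection by height can fail by an arbitrary amount.

The earlier guarantees known to us restrict the clusters or the starting point. Goldenshluger and Zeevi (2004) proved consistency of the Hough transform estimator for one line, and warned that for several lines its local maxima need not correspond to lines of the model. Shen and Sanghavi (2019) proved local convergence of iterative least trimmed squares to one cluster. Zilber and Nadler (2023) analysed sequential robust regression for two sufficiently unbalanced clusters with normal regressors. Our positive results need no condition on the number, the weights or the distances of the clusters, and our negative results show that the condition on the regressors cannot be weakened. We know of no earlier characterization of this kind.

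We regard $h$ as a potential generated by the true parameters. Our two questions then become analogues of Earnshaw's theorem and of Frostman's maximum principle. The connection between the latter principle and quotients of negative definite functions goes back to Beurling and Deny; see Kahane (1966), Hirsch (1980) and, for related kernels, Choquet (1959). We also borrow the description of generators by a positive maximum principle (Courrège 1965) and the construction of eigenvectors by a fixed point argument (Krein and Rutman 1948). What is particular to our problem is the interplay of scale invariance, the intercept and the finite mass of the regressor distribution, which together determine the answer explicitly.

Section 2 introduces the model. Section 3 contains the two characterizations, and Section 4 treats estimation with fixed scale. The proofs are collected in the appendix.

## 2 Regression clusters and false maxima

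Let $p\ge2$ and $d=p-1$. We write $\beta=(a,b)\in\mathbb R\times\mathbb R^d$ for intercept and slope, and $\tilde x=(1,x^\top)^\top$. The observations $(X_n,Y_n)$, $n=1,\dots,N$, are independent. With probability $\gamma_l>0$ an observation belongs to the cluster $l\in\{1,\dots,L\}$, and then
$$Y_n=a_l+X_n^\top b_l+E_n,$$
where $X_n$ has distribution $G_l$ and the error $E_n$ is independent of $X_n$ with density $f$. For a score function $\rho$ and a scale $s>0$ the objective function is
$$H_N(\beta)=\frac1N\sum_{n=1}^N\frac1s\,\rho\Big(\frac{Y_n-a-X_n^\top b}{s}\Big).$$
The asymptotic objective function of Müller and Garlipp (2003, Section 3) is
$$h(\beta)=\sum_{l=1}^L\gamma_l\int f\big(a-a_l+x^\top(b-b_l)\big)\,G_l(dx).\tag{1}$$

We fix the error density $f$ and a set $\mathcal F$ of admissible regressor distributions, subject to the following conditions.

[1] $\mathcal F$ is nonempty, and no member of $\mathcal F$ is concentrated on an affine hyperplane of $\mathbb R^d$.

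[2] $f$ is continuously differentiable, and $f'$ is bounded and integrable.

A *model* is any choice of $L$, $\gamma_l$, $\beta_l=(a_l,b_l)$ and $G_l\in\mathcal F$. It is called *$R$-separated* if $\|\beta_l-\beta_k\|\ge R$ for $l\ne k$. We put
$$\Delta(b):=\min_l\|b-b_l\|,\qquad \Sigma:=\bigcup_{l=1}^L\,(a_l+\operatorname{supp}f)\times\{b_l\}.$$
Thus a point of $\Sigma$ has exactly the slope of a cluster, and its intercept differs from that of this cluster by a possible value of the error.

False maxima occur already in simple models. Let $p=2$, let regressors and errors be standard normal with density $\phi$, and give equal weights to the four lines $y=\pm4t\pm5tx$, where $t\ge1$. One cluster at the origin contributes $k(a,b)=\phi(a/v)/v$ with $v^2=1+b^2$. With $z=a/v$ we have
$$k_{aa}=k\,\frac{z^2-1}{v^2},\qquad k_{bb}=k_{aa}+k\,\frac{b^2(z^4-6z^2+3)}{v^4}.$$
At $(\pm4t,\pm5t)$ we have $z^2\in[8/13,16/25]$, so both derivatives are negative. By symmetry, the gradient and the mixed derivative of $h$ vanish at $0$. Hence the line $y=0$ is a strict local maximum, however large $t$ is.

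## 3 Characterization of the regressor distributions

For $1<\alpha\le2$ let $\mathcal G_\alpha$ be the set of probability distributions on $\mathbb R$ with a density of the form
$$g(x)=\frac1{\psi(1,x)},\qquad \psi(\zeta)=\int|\zeta^\top z|^\alpha\,\Gamma(dz),\quad\zeta\in\mathbb R^2,\tag{2}$$
where $\Gamma$ is a finite measure on the unit circle which is not concentrated on a pair $\{z,-z\}$. Then $\psi(\zeta)\asymp\|\zeta\|^\alpha$ and $g(x)\asymp(1+|x|)^{-\alpha}$. The set $\mathcal G_2$ consists of the Cauchy distributions with arbitrary location and scale. For $\alpha<2$ the set $\mathcal G_\alpha$ is infinite dimensional. It contains Student's $t_{\alpha-1}$ and the distribution with density $c/(1+|x|^\alpha)$.

**Theorem 1 (largest maximum).** *Assume [1] and [2].*

*a) If $p=2$ and $\mathcal F=\{G\}$ with $G\in\mathcal G_\alpha$ for some $\alpha\in(1,2]$, then in every model $h$ attains its supremum, and all its global maximum points lie in $\Sigma$.*

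*b) In every other case there is, for each $R>0$, an $R$-separated model with equal weights in which*
$$h(0)>\sup\{h(a,b);\ \Delta(b)\le R\}.$$

**Theorem 2 (all local maxima).** *Assume [1] and [2].*

*a) If $p=2$ and $\mathcal F=\{G\}$ with a Cauchy distribution $G$, then in every model all local maximum points of $h$ lie in $\Sigma$.*

*b) In every other case there are, for each $R>0$, an $R$-separated model with equal weights and a closed ball $K$ centered at $0$ such that $\Delta>R$ on $K$ and $h(0)>\max_{\partial K}h$. In particular, $h$ has a local maximum with $\Delta(b)>R$.*

So there is no intermediate case: either the slopes are exactly right, or they can be arbitrarily wrong. Heavy tails alone are not enough. For example, a mixture of two different Cauchy distributions falls under part b) of both theorems.

The inequalities in the parts b) are strict, so they are inherited by every function which is uniformly close to $h$. The parts a) do not assert that every cluster produces a maximum. They do hold more generally for cluster dependent error densities $f_l$ which are continuous and vanish at infinity, with $\operatorname{supp}f_l$ in the definition of $\Sigma$. We prove them in this form.

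The models in Theorem 1b) may need many clusters. If $p=2$ and all $G_l$ have densities bounded by $C$, then $h\le C/\Delta(b)$, whereas $\max h\ge\max f/L$. Hence $L$ must grow with $R$, in agreement with the low false maximum which Müller and Garlipp observed for $L=2$.

There is no analogue of Theorem 1a) for orthogonal regression with a common regressor distribution $G$. Take the hyperplanes $y=lR$, $l=1,\dots,L$, with equal weights. At the hyperplane $n_1^\top x+n_2y=c$ with unit normal $(n_1,n_2)$, the asymptotic objective function of Müller and Garlipp (2003, Section 4) is
$$\frac1L\sum_l\int f(c-n_2lR-n_1^\top x)\,G(dx)\ \le\ \frac1L\Big(\frac1{|n_2|R}+\int|f'|\Big).$$
Its supremum over $n_2=0$ is positive and does not depend on $L$. So for large $L$ its largest maximum is almost perpendicular to all clusters, for every $G$.

The proofs of the theorems rest on four lemmata. For a bounded continuous function $m(a,b)$ which vanishes for large $\|b\|$, define the potential
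$$U_Gm(a,b):=\iint m\big(a+x^\top(b-b'),b'\big)\,db'\,G(dx)=\iint m(a+x^\top t,b-t)\,dt\,G(dx).\tag{3}$$
Let $\mathcal B$ be the space of real $C^2$ functions on $\mathbb R^p$ which are bounded together with their derivatives up to order two.

For the parts a), let $G\in\mathcal G_\alpha$. For $0<\kappa<2$ define $c_\kappa$ by $2c_\kappa\int_0^\infty(1-\cos t)\,t^{-1-\kappa}dt=1$. For $u\in\mathcal B$ put
$$\mathcal Au(\beta):=c_\alpha\int\!\!\int_0^\infty\big[u(\beta+tz)+u(\beta-tz)-2u(\beta)\big]\frac{dt}{t^{1+\alpha}}\,\Gamma(dz)$$
if $\alpha<2$, and $\mathcal Au(\beta):=\int z^\top u''(\beta)z\,\Gamma(dz)$ if $\alpha=2$. In both cases $\mathcal A$ multiplies $e^{i\zeta^\top\beta}$ by $-\psi(\zeta)$. Let $\omega$ be a smooth probability density supported in $[-1,1]$ and $\omega_\epsilon=\epsilon^{-1}\omega(\cdot/\epsilon)$. We write $u_\epsilon$ for the convolution of $u$ with $\omega_\epsilon(a)\omega_\epsilon(b)$.

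**Lemma 1.** *Let $G_l=G\in\mathcal G_\alpha$ for all $l$, and put $m(a,b)=\sum_l\gamma_l\,(f_l*\omega_\epsilon)(a-a_l)\,\omega_\epsilon(b-b_l)$. Then*
$$\mathcal Ah_\epsilon(a,b)=2\pi c_{\alpha-1}\int_0^\infty\big[m(a+t,b)+m(a-t,b)-2m(a,b)\big]\,t^{-\alpha}\,dt.$$
*In particular, $\mathcal Ah_\epsilon=0$ where $\Delta(b)>\epsilon$, and $\mathcal Ah_\epsilon\ge0$ at all points with distance greater than $2\epsilon$ from $\Sigma$.*

For the parts b), let $\mathcal D$ be the set of all $m\in\mathcal B$ which vanish outside $\mathbb R\times S$ for some compact $S\subset\mathbb R^d\setminus\{0\}$. These functions may take both signs. Put
$$V:=\operatorname{span}\{U_Gm;\ G\in\mathcal F,\ m\in\mathcal D\},\qquad q(\beta):=1-e^{-\|\beta\|^2/2},\qquad D_\lambda u(\beta):=u(\lambda\beta).$$
The second form of (3) shows that $V\subset\mathcal B$ and $D_\lambda U_Gm=|\lambda|^dU_GD_\lambda m$. Hence $V$ is invariant under $D_\lambda$ for all $\lambda\neq0$. In particular, it contains the even part of each of its elements.

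**Lemma 2.** *Assume [2].*

*a) If some $u\in V$ satisfies $u\le u(0)-q$ on $\mathbb R^p$, then the conclusion of Theorem 1b) holds.*

*b) If some $u\in V$ has a strict local maximum at $0$, then the conclusion of Theorem 2b) holds.*

Write $u^\circ(\beta):=\frac12(u(\beta)+u(-\beta))-u(0)$. We call a linear functional $A$ on $\mathcal B$ a *generator* if $Aq=1$ and $Au\le0$ whenever $u^\circ\le0$. A generator vanishes on constants and on odd functions. It has *degree* $\alpha$ if $AD_\lambda u=\lambda^\alpha Au$ for all $\lambda>0$ and $u\in\mathcal B$.

**Lemma 3.** *If no $u\in V$ satisfies $u\le u(0)-q$, then there is a generator of some degree $\alpha\in[0,2]$ which vanishes on $V$.*

**Lemma 4.** *Assume [1]. If a generator of degree $\alpha\in[0,2]$ vanishes on $V$, then $p=2$, $\alpha>1$ and $\mathcal F=\{G\}$ with $G\in\mathcal G_\alpha$.*

## 4 Consistency of the slope for fixed scale

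For the distributions of Theorem 1a) the scale need not shrink, because a fixed scale only changes the error densities.

**Theorem 3.** *Let $p=2$ and $G_l=G\in\mathcal G_\alpha$ for all $l$. In each cluster let the error be independent of the regressor, with an arbitrary distribution which may depend on the cluster. Let $\rho=\phi$, let $s>0$ be fixed, and let $(\hat a_N,\hat b_N)$ be a global maximum point of $H_N$. Then*
$$\min_{l}|\hat b_N-b_l|=O_P\big(N^{-1/(\alpha-1)}\big).$$

For Cauchy regressors the rate is $N^{-1}$. Fast rates under heavy tailed regressors are familiar for a single linear model (e.g. Davis et al. 1992). The point here is that the other clusters, however many and however close, cause no asymptotic bias in the slope.

The rate cannot be improved locally uniformly. For one cluster with normal errors, the squared Hellinger distance between the slopes $b$ and $b+t$ is of order $\int\min(1,t^2x^2)g(x)dx\asymp|t|^{\alpha-1}$, so Le Cam's two point argument applies.

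In the setting of Theorem 3, the function $h:=EH_N$ has the form (1), where $f_l$ is the convolution of the $l$'th error distribution with $\mathcal N(0,s^2)$. The proof uses that $h$ has a cusp at its maxima.

**Lemma 5.** *In the setting of Theorem 3, each global maximum point $(a^*,b^*)$ of $h$ has a neighborhood in which, for some $c>0$,*
$$h(a,b)-h(a,b^*)\le-c\,|b-b^*|^{\alpha-1}.$$

## 5 Appendix: Proofs

The constants $C$ and $c$ may change from line to line. We use the Fourier transform $\hat m(\zeta)=\int e^{-i\zeta^\top\beta}m(\beta)d\beta$. If $G\in\mathcal G_\alpha$, then $G$ has no atoms, so by dominated convergence $h$ is continuous and vanishes at infinity. It therefore attains its maximum $M>0$.

**Proof of Lemma 1.** By Fubini's theorem, $h_\epsilon=U_Gm$, and $\hat m(\xi,\eta)$ decreases faster than any power. The function $y\mapsto\int m(y-xb',b')db'$ has the Fourier transform $\hat m(\xi,\xi x)$. Hence
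$$h_\epsilon(a,b)=\frac1{2\pi}\iint\hat m(\xi,\xi x)\,e^{i\xi(a+xb)}\,d\xi\,g(x)\,dx.$$
By (2) we have $\psi(\xi,\xi x)g(x)=|\xi|^\alpha$. Applying $\mathcal A$ under the integral and substituting $\eta=\xi x$ gives
$$\mathcal Ah_\epsilon(a,b)=-\frac1{2\pi}\iint|\xi|^{\alpha-1}\,\hat m(\xi,\eta)\,e^{i(\xi a+\eta b)}\,d\xi\,d\eta.$$
The absolute convergence of this integral justifies the interchange. Since
$$-|\xi|^{\alpha-1}=c_{\alpha-1}\int_0^\infty\big(e^{i\xi t}+e^{-i\xi t}-2\big)\,t^{-\alpha}dt,$$
Fourier inversion yields the formula. The last assertions follow from $m\ge0$ and from the position of the support of $m$. □

For $\alpha<2$ we use Lemma 1 through the following maximum principle.

**Lemma 6.** *In the setting of Lemma 1 let $\alpha<2$. Let $O$ be an open set disjoint from $\Sigma$, and let $v$ be continuous and vanish at infinity. Suppose there is a constant $C$ such that, on each compact subset of $O$, $\mathcal Av_\epsilon\ge-C$ for all small $\epsilon$. Then for all small $\delta>0$ the function $h+\delta v$ has no global maximum point in $O$.*

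**Proof.** Choose $R_0$ with $h(\beta)\le M/2$ for $\|\beta\|>R_0$, and let $\delta(\|v\|_\infty+1)\le M/16$. Suppose that $\beta^*\in O$ is a global maximum point of $h+\delta v$. Then $\beta^*$ is the only global maximum point of
$$u(\beta)=h(\beta)+\delta v(\beta)+\delta e^{-\|\beta-\beta^*\|^2}.$$
Since $u_\epsilon\to u$ uniformly, $u_\epsilon$ has global maximum points $\beta_\epsilon\to\beta^*$.

For small $\epsilon$ we have $\|u_\epsilon-h\|_\infty\le M/8$. Thus $u_\epsilon(\beta_\epsilon)\ge7M/8$, while $u_\epsilon\le5M/8$ outside the ball of radius $R_0$. In particular $\|\beta_\epsilon\|\le R_0$. All second differences in $\mathcal Au_\epsilon(\beta_\epsilon)$ are nonpositive, and those with $t>2R_0$ are at most $-M/2$. Hence $\mathcal Au_\epsilon(\beta_\epsilon)\le-c$.

On the other hand, Lemma 1 and the assumption on $v$ give $\mathcal Au_\epsilon(\beta_\epsilon)\ge-C'\delta$. Neither $c$ nor $C'$ depends on $\delta$ or $\beta^*$, so this is impossible for small $\delta$. □

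**Proof of Lemma 2.** Write $u=\sum_{j=1}^kU_{G^j}m_j$ with $G^j\in\mathcal F$ and $m_j\in\mathcal D$.

*1. Reduction to a probability density.* A function $w(b)$ of the slope alone has the constant potential $\int w$. Adding a suitable nonnegative $w\in C_c^\infty(\mathbb R^d\setminus\{0\})$ to each $m_j$, we may therefore assume $m_j\ge0$. Let all $m_j$ vanish outside $\mathbb R\times S$ with $S$ compact, and let $2r=\operatorname{dist}(0,S)>0$.

In case a) put $F=\{(a,b);\ \operatorname{dist}(b,S)\le r\}$. In case b) let $F$ be a sufficiently small sphere around $0$, of radius at most $r$. In both cases $b$ is bounded on $F$ and
$$u(0)>\sup_Fu.\tag{4}$$

Take $\chi\in C_c^\infty(\mathbb R)$ with $0\le\chi\le\chi(0)=1$, and replace $m_j$ by $\chi(a/n)m_j$. By (3), the new function differs on $F\cup\{0\}$ from $\chi(a/n)u$ by at most
$$C\sum_j\int\min(1,\|x\|/n)\,G^j(dx),$$
which tends to $0$. Since $u\ge0$, inequality (4) persists for large $n$. So we may assume that the $m_j$ have compact support and, after normalization, that $\sum_j\int m_j=1$.

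*2. Sampling the clusters.* Let $(J_l,B_l)$, $l=1,\dots,L$, be independent with $P(J_l=j,B_l\in d\beta)=m_j(\beta)d\beta$. Put $T=L^{4/7}$, $f_T(y)=Tf(Ty)$ and
$$W_l(\beta)=\int f_T\big(\tilde x^\top(\beta-B_l)\big)\,G^{J_l}(dx).$$
We claim that, as $L\to\infty$,
$$E\sup_\beta\Big|\frac1L\sum_lW_l(\beta)-u(\beta)\Big|\to0.\tag{5}$$

For fixed $j$ and $x$ define
$$r_{jx}(y)=\int m_j(y-x^\top b',b')\,db',\qquad r^L_{jx}(y)=\frac1L\sum_l1\{J_l=j\}\,f_T(y-\tilde x^\top B_l).$$
Then $u(\beta)=\sum_j\int r_{jx}(\tilde x^\top\beta)\,G^j(dx)$, and the same formula with $r^L_{jx}$ gives $L^{-1}\sum_lW_l(\beta)$. The functions $r_{jx}$ are bounded and Lipschitz continuous, uniformly in $x$. Hence $Er^L_{jx}=f_T*r_{jx}\to r_{jx}$ uniformly in $x$ and $y$.

Let $Z=r^L_{jx}-Er^L_{jx}$. One summand $\Xi(y)=1\{J_1=j\}f_T(y-\tilde x^\top B_1)$ satisfies
$$\sup_yE\,\Xi^2\le CT,\qquad\int E\,\Xi^2\,dy\le CT,\qquad\int E\,\Xi^4\,dy\le CT^3,$$
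with $C$ independent of $x$. Since $EZ^4\le16L^{-3}E\,\Xi^4+3L^{-2}(E\,\Xi^2)^2$ and $T\le L$, we obtain $\int EZ^4dy\le CT^2/L^2$. By [2] the same calculation applies to $f'$ and gives $\int E(Z')^4dy\le CT^6/L^2$. Hölder's inequality now yields
$$E\sup_yZ^4\le4E\int|Z|^3|Z'|\,dy\le CT^3/L^2=CL^{-2/7}.$$
Integration with respect to $G^j$ and summation over $j$ prove (5).

*3. Separation.* Delete every index $l$ for which $\|B_l-B_{l'}\|<R/T$ for some $l'\neq l$. Given $(J_l,B_l)$, this happens with probability at most $CL(R/T)^p=O(L^{-1/7})$, because $p\ge2$. Since $EW_1(0)$ is bounded, the deleted terms contribute $o_P(1)$ to $L^{-1}\sum_lW_l(0)$. At all other points the deletion can only decrease the sum. By (4) and (5), for large $L$ there is a realization with
$$\sum_{l\text{ kept}}W_l(0)>\sup_F\sum_{l\text{ kept}}W_l.$$

Give the kept indices equal weights, the parameters $\beta_l=TB_l$ and the regressor distributions $G^{J_l}$. This model is $R$-separated, and $h(T\beta)$ is a positive multiple of $\sum_{l\text{ kept}}W_l(\beta)$. Hence $h(0)>\sup_{TF}h$. We may assume $Tr>R$. In case a) the set $TF$ then contains $\{\Delta\le R\}$. In case b) we have $\Delta\ge Tr>R$ on the ball bounded by $TF$. □

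**Proof of Lemma 3.** The functional $\nu(u):=\sup_{\beta\ne0}u^\circ(\beta)/q(\beta)$ is finite and sublinear on $\mathcal B$. A linear functional $A$ is a generator if and only if $A\le\nu$.

If $\nu(u)<0$ for some $u\in V$, then the even part of $u/|\nu(u)|$ violates the assumption. Hence $\nu\ge0$ on $V$. By the Hahn–Banach theorem, the set $\mathcal K$ of generators vanishing on $V$ is nonempty. It is convex. It is also compact in the topology of pointwise convergence, because it is closed and $-\nu(-u)\le Au\le\nu(u)$.

By concavity of $t\mapsto1-e^{-t}$, the function $D_\lambda q$ lies between $q$ and $\lambda^2q$. Hence $AD_\lambda q$ lies between $1$ and $\lambda^2$. Since $V$ is invariant under $D_\lambda$,
$$\Phi_\lambda(A):=\frac{A\circ D_\lambda}{AD_\lambda q}$$
defines a continuous map of $\mathcal K$ into itself. By the Schauder–Tychonoff theorem it has a fixed point, which satisfies $A\circ D_\lambda=cA$ for some $c>0$.

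The set of all $A\in\mathcal K$ which satisfy this equation with the same $c$ is again nonempty, convex and compact. It is invariant under every $\Phi_\mu$, since the dilations commute. By induction, finitely many of the maps $\Phi_\lambda$ always have a common fixed point. By compactness, all of them have a common fixed point $A$. The function $\lambda\mapsto AD_\lambda q$ is then multiplicative and lies between $1$ and $\lambda^2$. So it equals $\lambda^\alpha$ for some $\alpha\in[0,2]$. □

**Proof of Lemma 4.** Let $A$ be the generator, and fix any $G\in\mathcal F$.

*1. The degree is positive.* The function $\theta\mapsto G\{x;\ \tilde x^\top\theta=0\}$ is upper semicontinuous on the unit sphere. By [1] its maximum $\kappa$ is less than $1$. Let $m(a,b)=\chi(a/n)w(b)$, with $\chi$ as above and a probability density $w\in C_c^\infty(\mathbb R^d\setminus\{0\})$, and put $u=U_Gm\in V$. Since $u(0)\to1$ as $n\to\infty$, we can fix $n$ with $u(0)>\kappa$.

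We have $u(\beta)=\int r_x(\tilde x^\top\beta)\,G(dx)$, where each $r_x$ has compact support and values in $[0,1]$. If $\|\beta_k\|\to\infty$ and $\beta_k/\|\beta_k\|\to\theta$, the integrand tends to $0$ unless $\tilde x^\top\theta=0$. So $\limsup_{\|\beta\|\to\infty}u(\beta)\le\kappa$ by Fatou's lemma. Thus $u^\circ\le-\epsilon$ outside some ball, for some $\epsilon>0$.

The function $q-D_{1/2}q$ is nonnegative, and it is at least $c\|\beta\|^2$ on that ball. Therefore
$$u^\circ\le-\epsilon q+C\,(q-D_{1/2}q)\quad\text{on }\mathbb R^p.$$
If $\alpha=0$, this gives $Au\le-\epsilon$, contrary to $Au=0$. Hence $\alpha>0$.

*2. The symbol of $A$.* For $u\in\mathcal B$ and $t\ge1$ we have
$$|u^\circ|\le Ct^2\sup_{\|\beta\|\le t}\|u''(\beta)\|\;q+C\|u\|_\infty\,D_{1/t}q,$$
and consequently
$$|Au|\le Ct^2\sup_{\|\beta\|\le t}\|u''(\beta)\|+Ct^{-\alpha}\|u\|_\infty.\tag{6}$$
Since $\alpha>0$, it follows that $Au_k\to Au$ whenever the $u_k$ are uniformly bounded and $u_k''\to u''$ locally uniformly.

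Put $\psi(\zeta):=A\big(1-\cos(\zeta^\top\cdot)\big)$. This function is nonnegative, even, continuous and homogeneous of degree $\alpha$. Extend $A$ linearly to complex valued functions. Approximation by finitely supported measures and (6) give
$$A\Big(\int e^{i\zeta^\top\cdot}\,\mu(d\zeta)\Big)=-\int\psi\,d\mu\tag{7}$$
for every complex measure $\mu$ with $\int(1+\|\zeta\|^2)\,d|\mu|<\infty$. For the standard normal distribution $\mu$ we get $\int\psi\,d\mu=Aq=1$, so $\psi\not\equiv0$.

If real numbers $c_j$ have sum zero, then $|\sum_jc_je^{i\zeta_j^\top\beta}|^2$ is nonnegative and vanishes at $\beta=0$. Applying $A$ gives $\sum_{j,k}c_jc_k\psi(\zeta_j-\zeta_k)\le0$. By the theorems of Schoenberg and Bochner, $e^{-\psi}$ is a characteristic function, and by homogeneity it belongs to a symmetric $\alpha$-stable law. The exponent of such a law has the form
$$\psi(\zeta)=\int|\zeta^\top z|^\alpha\,\Gamma(dz)$$
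with a finite measure $\Gamma$ on the unit sphere (Samorodnitsky and Taqqu 1994, Chapter 2; for $\alpha=2$ diagonalize the quadratic form). In particular, the zero set of $\psi$ is a proper linear subspace of $\mathbb R^p$.

*3. Identification of $G$.* For $w\in C_c^\infty(\mathbb R^d\setminus\{0\})$, the real and imaginary parts of $m(a,b)=e^{ia}w(b)$ belong to $\mathcal D$, and
$$U_Gm(\beta)=\int e^{i\tilde x^\top\beta}\,\hat w(x)\,G(dx).$$
Since $A$ vanishes on $V$, formula (7) gives $\int\hat w(x)\psi(\tilde x)\,G(dx)=0$. So the Fourier transform of the tempered measure $\psi(\tilde x)G(dx)$ is supported in $\{0\}$. This means
$$\psi(\tilde x)\,G(dx)=P(x)\,dx\tag{8}$$
with a polynomial $P\ge0$. We have $P\not\equiv0$, since otherwise $G$ would be concentrated on an affine hyperplane.

Let $k$ be the degree of $P$. Then $P(x)\ge c\|x\|^k$ for large $x$ in some open cone. On the other hand, (8) and $\psi(\tilde x)\le C(1+\|x\|)^\alpha$ imply
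$$\int P(x)(1+\|x\|)^{-\alpha}dx<\infty.$$
Hence $k+d<\alpha\le2$. It follows that $d=1$, $\alpha>1$, and $P$ is a positive constant.

If $\Gamma$ were concentrated on $\{z,-z\}$, then by (8) $G$ would have the density $c|z_1+z_2x|^{-\alpha}$ outside at most one point. This function is not integrable. So $\psi(1,x)>0$ for all $x$, and $G$ has the density $P/\psi(1,x)$. Thus $G\in\mathcal G_\alpha$. Finally, $P$ is determined by normalization and $\psi$ depends only on $A$. Hence all members of $\mathcal F$ coincide. □

**Proof of Theorem 2.** a) For $\alpha=2$ the operator $\mathcal A$ becomes the Laplacian after a linear change of coordinates. We use the words harmonic and subharmonic in these coordinates. By Lemma 1 and the uniform convergence $h_\epsilon\to h$, the function $h$ is subharmonic outside the closed set $\Sigma$. It is harmonic in each of the open strips and half planes which form $\{\Delta>0\}$.

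Suppose that $h$ has a local maximum outside $\Sigma$. Then it is constant near this point, and hence on one of these strips or half planes. But $h$ is positive there, because $g>0$, and it vanishes at infinity. This is a contradiction.

b) If $u''(0)$ is negative definite for some $u\in V$, then the even part of $u$ has a strict local maximum at $0$, and Lemma 2b) applies.

Otherwise the linear space $\{u''(0);\ u\in V\}$ does not meet the open convex cone of negative definite matrices. By separation there is a positive semidefinite matrix $Q$ of trace $1$ with $\operatorname{tr}(Qu''(0))=0$ for all $u\in V$. Then $Au:=\operatorname{tr}(Qu''(0))$ is a generator of degree $2$ which vanishes on $V$. By Lemma 4 we are in case a). □

**Proof of Theorem 1.** a) For $\alpha=2$ this follows from Theorem 2a). For $\alpha<2$ apply Lemma 6 with $v=0$ and $O=\mathbb R^2\setminus\Sigma$.

b) By Lemma 4, no generator of a degree in $[0,2]$ vanishes on $V$. By Lemma 3, some $u\in V$ satisfies $u\le u(0)-q$. Lemma 2a) gives the assertion. □

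**Proof of Lemma 5.** By Theorem 1a), $b^*$ is a true slope. We first show by a barrier argument, as in Hopf's lemma, that
$$h(a^*,b)\le M-c|b-b^*|^{\alpha-1}\quad\text{for }b\text{ near }b^*.\tag{9}$$

Let $\alpha=2$. On either side of $b^*$ choose $b'$ such that neither $b'$ nor any point strictly between $b^*$ and $b'$ is a true slope. Then $M':=\max_ah(a,b')<M$ by Theorem 1a). Let $\ell$ be the affine function with $\ell(b^*)=M$ and $\ell(b')=M'$. In the strip between $b^*$ and $b'$, the function $h(a,b)-\ell(b)$ is harmonic. It is nonpositive on the boundary and near infinity, and hence in the whole strip. This gives (9).

Let $\alpha<2$. Define
$$k(a,b)=\int\phi\big(a-a^*+x(b-b^*)\big)g(x)\,dx,\qquad k^0(a,b)=\sum_{b'}\chi_{b'}(b)\,k(a,b').$$
The sum runs over the distinct true slopes, and the $\chi_{b'}$ are smooth functions with disjoint compact supports which equal $1$ near $b'$. The function $v=k^0-k$ vanishes at infinity and on $\{\Delta=0\}$.

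We have $k^0\in\mathcal B$. Lemma 1, applied to a single cluster, gives $\mathcal Ak_\epsilon=0$ for $|b-b^*|>\epsilon$. So Lemma 6 applies with $O=\{\Delta>0\}$. For small $\delta>0$ the maximum of $h+\delta v$ is therefore attained on $\{\Delta=0\}$, which means $h+\delta v\le M$ everywhere. For $b$ near $b^*$ we have
$$v(a^*,b)=\int\big[\phi(0)-\phi(x(b-b^*))\big]g(x)\,dx\ge c\,G\{x;\ |x(b-b^*)|\ge1\}\ge c'|b-b^*|^{\alpha-1}.$$
This gives (9) again.

It remains to vary $a$. The characteristic function $\varphi_G$ of $G$ satisfies $|\varphi_G(t)-\varphi_G(t')|\le C|t-t'|^{\alpha-1}$. For $\alpha<2$ this follows from the bound $\int\min(2,|x||t-t'|)g(x)dx$. For $\alpha=2$ it follows from the form $e^{i\mu t-\sigma|t|}$ of $\varphi_G$. Moreover,
$$h(a,b)=\sum_l\frac{\gamma_l}{2\pi}\int\hat f_l(\xi)\,e^{i\xi(a-a_l)}\,\varphi_G\big(\xi(b-b_l)\big)\,d\xi,\qquad|\hat f_l(\xi)|\le e^{-s^2\xi^2/2}.$$
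Hence $|\partial_a[h(a,b)-h(a,b^*)]|\le C|b-b^*|^{\alpha-1}$. Together with (9), this proves the lemma for $a$ close to $a^*$. □

**Proof of Theorem 3.** Put $\rho_s=s^{-1}\phi(\cdot/s)$. For $N\ge2$ a global maximum point exists almost surely. Indeed, the $X_n$ are distinct, so $\limsup_{\|\beta\|\to\infty}H_N(\beta)\le\rho_s(0)/N$, while a line through two observations gives at least twice this value.

Consider the two classes of functions
$$\{\rho_s(y-a-bx);\ a,b\in\mathbb R\},\qquad\{\rho_s(y-a-bx)-\rho_s(y-a-b^*x);\ a,b\in\mathbb R\}.$$
Their subgraphs form definable families in the real field with exponentiation. This structure is o-minimal (Wilkie 1996), so both are VC-subgraph classes (Laskowski 1992). For a measurable VC-subgraph class with envelope $F$, the expected supremum of the absolute difference between empirical mean and expectation is at most $CN^{-1/2}(EF^2)^{1/2}$, where $C$ depends only on the VC index (van der Vaart and Wellner 1996, Theorems 2.6.7 and 2.14.1).

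For the first class this gives $\sup|H_N-h|\to0$ in probability. The set of global maximum points of $h$ is compact, so finitely many of the open neighborhoods of Lemma 5 cover it. Since $h$ vanishes at infinity, $(\hat a_N,\hat b_N)$ lies in one of them with probability tending to one. Fix such a neighborhood $O$, with its true slope $b^*$.

For $|b-b^*|\le\delta$ the second class has the envelope $C\min(1,\delta|x|)$, whose second moment is at most $C\delta^{\alpha-1}$. Therefore
$$S(\delta):=\sup_{a\in\mathbb R,\ |b-b^*|\le\delta}\big|(H_N-h)(a,b)-(H_N-h)(a,b^*)\big|$$
satisfies $ES(\delta)\le C(\delta^{\alpha-1}/N)^{1/2}$.

Define $\delta_j$ by $\delta_j^{\alpha-1}=2^j/N$. If $(\hat a_N,\hat b_N)\in O$ and $\delta_{j-1}<|\hat b_N-b^*|\le\delta_j$, then Lemma 5 gives
$$0\le H_N(\hat a_N,\hat b_N)-H_N(\hat a_N,b^*)\le S(\delta_j)-c\,2^{j-1}/N.$$
By Markov's inequality this event has probability at most $C2^{-j/2}$. Summing over $j>J$ and over the finitely many neighborhoods, we obtain
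$$\limsup_{N\to\infty}P\Big(\Delta(\hat b_N)>(2^J/N)^{1/(\alpha-1)}\Big)\le C2^{-J/2}.$$
Since $J$ is arbitrary, the theorem follows. □
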